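\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{applem}{Lemma}
\renewcommand{\theapplem}{A.\arabic{applem}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\begin{center}
{\Large\bfseries On the Dimension-Free Stability of Pairwise Distance Distributions in Change-Point Detection\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
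\noindent {\it Abstract:}
Many distance-based change-point methods rest on the fact that two distributions coincide when the two within-sample distances and the between-sample distance have the same law. Known quantitative forms of this fact deteriorate with the dimension. We prove one that does not involve the dimension. For any distance of negative type, if the three laws are within $\Delta$ of each other, then the law of the entire distance matrix is close to its law under no change, on the scale at which the distances fluctuate. We find the exact rate in terms of the tails of these fluctuations. Exponential tails form the boundary: with stretched exponential tails the conclusion is false. For sub-Gaussian distances recorded with noise, the total variation distance is at most a power of $\Delta$, and the best exponent is of order $1/n$, where $n$ is the sample size. For log-concave distributions, we get a dimension-free bound on the power of all methods that use only the ordering of the distances. Finally, for changes in unknown blocks of $k\ge3$ coordinates, we show that the best worst-case value of $\Delta$ over all distance functions is $d^{1-k/2}$, up to logarithmic factors. It is attained by a coordinatewise distance that uses no blocks.
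\end{quotation}

\section{Introduction}

Consider independent $d$-dimensional observations $\Z_1,\ldots,\Z_\tau\sim F_1$ and $\Z_{\tau+1},\ldots,\Z_n\sim F_2$. In change-point analysis, one tests whether $F_1=F_2$ and, if not, estimates $\tau$. When $d$ is large, many nonparametric methods use the data only through the matrix of pairwise distances. Examples include the energy method of \cite{MJ14}, the graph-based methods of \cite{CZ15}, and the methods of \cite{GBG25}, which build on \cite{BG14} and \cite{SG18}.

The usual justification is a theorem of \cite{Maa96}; see also \cite{BF04}. If $\X,\X'\sim F_1$ and $\Y,\Y'\sim F_2$ are independent, then $\|\X-\X'\|$, $\|\X-\Y\|$ and $\|\Y-\Y'\|$ have the same law only if $F_1=F_2$. This concerns exact equality in a fixed dimension. \cite{BMP25} obtained a quantitative version, which bounds the $L^2$ distance between H\"older densities, but its rate depends on the dimension. It therefore does not apply to the high dimension, low sample size (HDLSS) regime, where $n$ is fixed and $d$ grows.

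In that regime, distances concentrate around constants \citep{HMN05}, and the theory has mainly treated particular statistics. \cite{ZS21} showed that energy and kernel tests based on the $\ell_2$ distance mainly respond to means and variances, while the $\ell_1$ distance responds to one-dimensional marginals. \cite{YZ23} found the sample sizes at which kernel tests begin to see higher moments. \cite{Li18} used the asymptotic normality of distances, and \cite{ChZ21} used groups of coordinates. \cite{GBG25} suggested block distances for changes in higher-order marginals, and left the choice of blocks open. The following two examples indicate what remains to be understood.

\begin{example}\label{ex1}
Let $F_1$ be standard normal. Let $F_2$ be normal with standard marginals, where the coordinates form independent pairs with correlation $1/2$, and the pairing is unknown. The three squared distances all have mean $2d$, so their averages carry no signal. However, they are asymptotically normal with variances $8d$, $8.5d$ and $10d$. The three laws stay apart.
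\end{example}

\begin{example}\label{ex2}
Let $F_1$ and $F_2$ be uniform on the points of $\{0,1\}^d$ with even and odd sums. They are mutually singular, but the three laws are within $O(d^{-1/2})$ in Kolmogorov distance. The change shows in the parity of an $\ell_1$ distance, a feature much finer than its standard deviation $\sqrt d/2$.
\end{example}

Example \ref{ex1} suggests using the three laws in place of their means. Example \ref{ex2} shows that even these laws can miss a change. Two questions follow. When the three laws are close, can a more elaborate use of the distance matrix still succeed, without relying on such fine arithmetic? And can another distance function do better? We answer both.

In Section \ref{sec:method}, we describe a method based on the three laws, whose error bound is free of $d$. Section \ref{sec:hd} contains the main result, which is a converse: the three laws control the law of the whole distance matrix, at a sharp rate that is free of $d$. In Section \ref{sec:blocks}, we show that they also control higher-order marginals, and we identify an optimal distance for unknown blocks. Section \ref{sec:concl} lists some open issues. All proofs are in the Appendix. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on their subscripts, unless stated otherwise.

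\section{The proposed method}\label{sec:method}

Let $\rho$ be a symmetric measurable function on $\R^d\times\R^d$. Let $H_{11}$, $H_{12}$ and $H_{22}$ be the distribution functions of $\rho(\X,\X')$, $\rho(\X,\Y)$ and $\rho(\Y,\Y')$, and define
\[
\Delta=\Delta_\rho(F_1,F_2)=\sup_v\max\big\{|H_{12}(v)-H_{11}(v)|,\ |H_{12}(v)-H_{22}(v)|\big\}.
\]
A strictly increasing transformation of $\rho$ does not change $\Delta$.

For a candidate $t$, let $\widehat H^t_{11}$, $\widehat H^t_{22}$ and $\widehat H^t_{12}$ be the empirical distribution functions of the distances within $\{\Z_1,\ldots,\Z_t\}$, within $\{\Z_{t+1},\ldots,\Z_n\}$, and between these two sets. Put
\[
S_n(t)=\frac{t(n-t)}{n^2}\sup_v\Big[\{\widehat H^t_{12}(v)-\widehat H^t_{11}(v)\}^2+\{\widehat H^t_{12}(v)-\widehat H^t_{22}(v)\}^2\Big].
\]
This is the statistic of \cite{GBG25} with averages replaced by distribution functions. Two-sample statistics of this kind were studied by \cite{MV19}. Fix $\delta\in(0,1/2)$ with $\delta n\ge2$, and let $\mathcal A_n=\{t:\delta n\le t\le(1-\delta)n\}$. Let $\widehat S_n$ be the maximum of $S_n(t)$ over $\mathcal A_n$, and let $\widehat T_n$ be a maximiser. We declare a change at $\widehat T_n$ if the permutation p-value of $\widehat S_n$ is at most $\alpha$. This test has level $\alpha$, and standard concentration arguments give the following guarantee.

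\begin{thm}\label{thm:method}
Suppose $\tau\in\mathcal A_n$ and $0<\eta\le1$. For any $d$, $\rho$, $F_1$ and $F_2$, the probability that a change is declared and $|\widehat T_n-\tau|\le\eta n$ is at least
$1-C\alpha^{-1}n^2\exp(-c\,\delta^2\eta^2n\Delta^2)$.
\end{thm}

So, if $\Delta$ stays away from zero as $d$ grows, as in Example \ref{ex1}, any prescribed power is reached with a sample size that does not depend on $d$.

\section{High-dimensional behaviour of the distance matrix}\label{sec:hd}

We now assume that $\rho$ is of {\it negative type}, that is,
\[
\rho(\x,\y)=\|\Phi(\x)-\Phi(\y)\|^2
\]
for a measurable map $\Phi$ into a separable Hilbert space \citep{Sch38}. This covers the $\ell_1$ distance, the $\ell_2$ distance and its square, the exponential distance
\[
\rho_{\exp}(\x,\y)=\sum_{q=1}^d\big\{1-\exp(-|x^{(q)}-y^{(q)}|)\big\}
\]
recommended by \cite{GBG25}, and the block versions of these distances.

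In high dimensions, distances typically fluctuate around a centre $m$ on a scale $\sigma$ that is much smaller than $m$. On the scale $m$, all distance matrices with the same centre look alike, so the comparison has to be made on the scale $\sigma$. Define
\[
u(\x,\y)=\{\rho(\x,\y)-m\}/\sigma,\qquad \U=\big(u(\Z_i,\Z_j)\big)_{1\le i<j\le n}.
\]
Let $U_{rs}$ be the value of $u$ at independent draws from $F_r$ and $F_s$. We consider the following conditions, where $\beta>0$.

\begin{enumerate}
\item[(A$_\beta$)] $\E\exp(|U_{rs}|^\beta)\le2$ for $r,s=1,2$.
\item[(A$_*$)] $\E\exp(-U_{rs})\le2$ and $\E U_{rs}^2\le2$ for $r,s=1,2$.
\end{enumerate}

Note that (A$_1$) implies (A$_*$). These conditions involve only the three laws, and they place no restriction on $m/\sigma$. If each distance is concentrated around its own centre and $\Delta$ is small, the centres are $O(\sigma)$ apart, so a common centre can be used. With this understanding, (A$_2$) holds for $\rho_{\exp}$ with $\sigma\asymp\sqrt d$ whenever the coordinates form independent blocks of bounded size. A Poincar\'e inequality with a bounded constant gives (A$_1$), and a log-Sobolev inequality gives (A$_2$), with $\sigma\asymp1$ for the $\ell_2$ distance and $\sigma\asymp\sqrt d$ for the $\ell_1$ distance \citep[see][]{Led01}.

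Let $P_\tau$ be the law of $\U$ when there is a change at $\tau$. Let $P_0$ be its law when all observations come from $F_1$. We write $W(P_\tau,P_0)$ for the Wasserstein distance, the infimum of $\E\|\U-\U'\|_\infty$ over all couplings. In the rest of the article, $L\ge3$ is a number such that
\[
\Delta\le e^{-L},\qquad\text{and}\qquad
r_\beta(L)=\begin{cases}L^{-(1-1/\beta)}&\text{if }\beta>1,\\ 1/\log L&\text{if }\beta=1,\\ 1&\text{if }\beta<1.\end{cases}
\]

\begin{thm}\label{thm:main}
Let $n\ge3$, $1\le\tau<n$, $\beta>0$ and $L\ge3$.
\begin{enumerate}
\item[$(a)$] In any dimension, for any $\rho$ of negative type, if (A$_\beta$) holds and $\Delta\le e^{-L}$, then
\[
W(P_\tau,P_0)\le C_{n,\beta}\,r_\beta(L).
\]
For $\beta=1$, it is enough to assume (A$_*$).
\item[$(b)$] For the $\ell_1$ distance, and also for the squared $\ell_2$ distance, there exist $d$, $F_1$, $F_2$, $m$ and $\sigma$ such that (A$_\beta$) holds, $\Delta\le e^{-L}$ and
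\[
W(P_\tau,P_0)\ge c_{n,\beta}\,r_\beta(L).
\]
\end{enumerate}
\end{thm}

Theorems \ref{thm:method} and \ref{thm:main} give a dichotomy in the HDLSS regime. Let $\rho$, $F_1$, $F_2$, $m$ and $\sigma$ vary with $d$, subject to (A$_*$). If $\Delta$ stays away from zero, the method of Section \ref{sec:method} succeeds with a bounded sample size. If $\Delta\to0$, consider any fixed $n$ and any test whose rejection probability is a Lipschitz function of $\U$, uniformly in $d$. The difference between its power and its size tends to zero. So, within this class of tests, triples, cycles and other features of the distance matrix reveal no change that the three univariate laws miss.

Part $(b)$ shows that the dichotomy fails for $\beta<1$, even though all moments are then bounded. Negative type cannot be dropped either. To see this, let a point from $F_r$ be $(r,b,j)$, where $b$ is a fair bit and $j$ is uniform on $[0,1]$. For distinct points, put $\rho=1+\I\{b=b'\}$ if both have $r=2$, and $\rho=1+\I\{b\ne b'\}$ otherwise. This is a bounded metric with $\Delta=0$. Yet for $n=3$ and $\tau=1$, the sum of the three distances is odd under no change and even under the change.

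The key step in the proof is Lemma \ref{lem:star}. It bounds the joint Laplace transform of the distances from one observation to all the others by the Laplace transform of a single distance. A direct use of the reproducing property of the kernel $e^{-tu}$ would lose a factor exponential in $m/\sigma$. Averaging over the other observations removes this loss.

\subsection{Distances recorded with finite precision}

Example \ref{ex2} shows that $W$ cannot be replaced by the total variation distance. The situation changes if the distances are known only up to a small fraction of their spread. Let $P^\varepsilon_\tau$ and $P^\varepsilon_0$ be the laws of $\U$ after independent $\mathcal N(0,\varepsilon^2)$ errors are added to its entries. The next result applies to every test based on these data, and the rate is now a power of $\Delta$.

\begin{thm}\label{thm:noise}
Let $n\ge3$, $1\le\tau<n$ and $0<\varepsilon\le1$.
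\begin{enumerate}
\item[$(a)$] In any dimension, for any $\rho$ of negative type, if (A$_2$) holds and $\Delta\le e^{-L}$, then
\[
\TV(P_\tau^\varepsilon,P_0^\varepsilon)\le(Cn/\varepsilon)^n\exp(-c\,\varepsilon^2L/n).
\]
\item[$(b)$] For every $L\ge C_n$, and for both distances in Theorem \ref{thm:main}$(b)$, there is an example satisfying (A$_2$) and $\Delta\le e^{-L}$ with $\TV(P_\tau^\varepsilon,P_0^\varepsilon)\ge c\exp(-C\varepsilon^2L/n)$.
\end{enumerate}
\end{thm}

Thus the best H\"older exponent is of order $\varepsilon^2/n$. It is governed by the sample size, and the dimension plays no part. Part $(a)$ also allows $n$ to grow with $d$. For fixed $\varepsilon$, all tests are asymptotically powerless as long as $n^2\log n=o(L)$.

\subsection{Graph-based methods}

Methods based on the minimum spanning tree or on nearest neighbours use only the ordering of the $\binom n2$ distances. Let $Q_\tau$ and $Q_0$ be the laws of this ordering with and without the change. For log-concave distributions, we need no tail condition, no choice of scale and no assumption on the covariance matrices.

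\begin{thm}\label{thm:order}
Let $F_1$ and $F_2$ have log-concave densities on $\R^d$, and let $\rho$ be the $\ell_2$ distance. If $n\ge3$, $1\le\tau<n$ and $\Delta\le e^{-L}$, then
$\TV(Q_\tau,Q_0)\le C_n(\log L)^{-1/3}$.
\end{thm}

So, suppose some level $\alpha$ test based on the ordering has power at least $\alpha+\eta$ with $n$ observations. Then $\Delta$ exceeds a positive number that depends only on $n$ and $\eta$, and Theorem \ref{thm:method} applies with a sample size free of $d$.

\section{Changes in higher-order marginals}\label{sec:blocks}

We now ask what the three laws say about $F_1$ and $F_2$ themselves. For moments of a fixed order, the rate is $\sqrt\Delta$ up to logarithmic factors, and the relevant scale is again $\sigma$.

\begin{thm}\label{thm:moments}
Let $\rho$ be of negative type, with $\Phi$ centred so that $\E\Phi(\X)=0$. If (A$_1$) holds and $\Delta\le e^{-L}$, then for every $k\ge1$,
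\[
\big\|\E\,\Phi(\X)^{\otimes k}-\E\,\Phi(\Y)^{\otimes k}\big\|^2\le C_k\,\sigma^kL^{3k}e^{-L}.
\]
\end{thm}

We apply this to the problem of choosing blocks. For a set $S$ of coordinates, put
\[
\mathcal E_S=\E e^{-\|\X_S-\X'_S\|_1}+\E e^{-\|\Y_S-\Y'_S\|_1}-2\,\E e^{-\|\X_S-\Y_S\|_1}.
\]
This is the energy divergence for the exponential block distance, with the $\ell_1$ norm used inside the block. It vanishes exactly when the two marginals on $S$ agree. Let $\mathcal P_{k,\gamma}$ be the class of pairs $(F_1,F_2)$ for which some partition of the coordinates has the following properties: its blocks have size at most $k$, they are independent under both $F_1$ and $F_2$, and $\sum_S\mathcal E_S\ge\gamma d$, where the sum is over the blocks. The partition is unknown. Put $\gamma_k=\{(1-e^{-2})/2\}^k/(4k)$.

\begin{thm}\label{thm:blocks}
\begin{enumerate}
\item[$(a)$] Let $d\ge2$, $\gamma>0$ and $(F_1,F_2)\in\mathcal P_{k,\gamma}$. For $\rho=\rho_{\exp}$, we have $\Delta\ge c_\gamma$ if $k=2$, and
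\[
\Delta\ge c_{k,\gamma}\,d^{1-k/2}(\log d)^{-3k}\quad\text{if }k\ge3.
\]
\item[$(b)$] Let $k\ge3$ divide $d$, and let $\gamma\le\gamma_k$. For every symmetric function $\rho$, of negative type or not, there is a pair in $\mathcal P_{k,\gamma}$ with
\[
\Delta\le C_k\,d^{1-k/2}\log d.
\]
\end{enumerate}
\end{thm}

In the worst-case sense, this settles the question of \cite{GBG25} for blocks that are fixed in advance. No such choice, and indeed no distance function, improves on $\rho_{\exp}$ by more than a logarithmic factor. This holds for all $k$ at once, provided that one compares the laws of the distances. In particular, changes in unknown pairs of coordinates are detected with a bounded sample size. The special role of bivariate marginals is already visible in the limiting variances computed by \cite{ZS21}.

\section{Concluding remarks}\label{sec:concl}

We have shown that the characterisation of \cite{Maa96} has a stable form that is free of the dimension. Under an exponential tail condition, three univariate laws decide whether a distance matrix of bounded size, read to finite precision, carries information about a change. The upper bounds use the three laws only through the kernels $\exp(-t\rho/\sigma)$. This points to a bandwidth on the scale of the spread of the distances, whereas the median heuristic takes it on the scale of their size.

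Some questions remain open. Theorems \ref{thm:main} and \ref{thm:noise} are sharp in $\Delta$ for fixed $n$, but we do not know how fast $n$ may grow. We do not claim that the rate in Theorem \ref{thm:order} is optimal. Theorem \ref{thm:blocks}$(b)$ does not cover blocks that are learnt from the data.

\section{Appendix}

\subsection{Appendix A: Some auxiliary results}

Put $\nu=F_1-F_2$, and $\beta'=\beta/(\beta-1)$ for $\beta>1$. For $t\ge0$, define
\[
\Lambda(t)=\iint e^{-tu(\x,\x')}\,\nu(d\x)\,\nu(d\x').
\]
This is finite because $u$ is bounded below. Let $R(v)=(H_{11}+H_{22}-2H_{12})(m+\sigma v)$. Integration by parts and Markov's inequality give, under (A$_\beta$) and for $t>0$,
\begin{equation}\label{eq:R}
\Lambda(t)=t\int_\R e^{-tv}R(v)\,dv,\qquad |R(v)|\le2e^{-L},\qquad |R(v)|\le4e^{-|v|^\beta}\ \text{ for }v\le0.
\end{equation}
The same holds under (A$_*$) with $\beta=1$. Using the geometric mean of the two bounds for $v\le0$, we get
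\begin{equation}\label{eq:Lambda}
\Lambda(t)\le2e^{-L}+3te^{-L/2}\int_0^\infty e^{tv-v^\beta/2}\,dv.
\end{equation}

Let $\Y_1,\ldots,\Y_N$ be independent, each with law $F_1$ or $F_2$. For $z\in\mathbb C^N$, define the random variable
\[
\Psi(z)=\int\exp\Big\{-\sum_{j=1}^Nz_j\,u(\x,\Y_j)\Big\}\,\nu(d\x)
\]
whenever the integral converges. We write $\|\Psi(z)\|$ for its $L^2$ norm. The proof of the first lemma begins by doubling a vertex, a device familiar from quasi-random graphs \citep{CGW89}. Positive definiteness then reduces the doubled configuration to a single pair.

\begin{applem}\label{lem:star}
Let $\rho$ be of negative type. For $t_1,\ldots,t_N\ge0$ with sum $t$,
\[
\|\Psi(t_1,\ldots,t_N)\|^2\le\Lambda(t)\,\max_{r=1,2}\big(\E e^{-2tU_{rr}}\big)^{1/2}.
\]
\end{applem}

\begin{proof}
We may assume $t>0$. The kernel $e^{-t_ju}$ is a positive multiple of a Gaussian kernel in $\Phi$. Hence $e^{-t_ju(\x,\y)}=\langle k_j(\x),k_j(\y)\rangle$ for a bounded measurable map $k_j$ into a separable Hilbert space. Let $\Gamma_j$ be the positive operator $h\mapsto\E\{\langle h,k_j(\Y_j)\rangle k_j(\Y_j)\}$, and put
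\[
V=\int k_1(\x)\otimes\cdots\otimes k_N(\x)\,\nu(d\x).
\]
The product of the $N$ kernels is $e^{-tu}$, so $\|V\|^2=\Lambda(t)$. By independence,
\begin{align*}
\|\Psi(t_1,\ldots,t_N)\|^2&=\iint\prod_j\langle k_j(\x),\Gamma_jk_j(\x')\rangle\,\nu(d\x)\,\nu(d\x')\\
&=\langle V,(\Gamma_1\otimes\cdots\otimes\Gamma_N)V\rangle\le\Lambda(t)\prod_j\|\Gamma_j\|_{\rm op}.
\end{align*}
If $\Y_j\sim F_r$, then Jensen's inequality gives
\[
\|\Gamma_j\|_{\rm op}^2\le\|\Gamma_j\|_{\rm HS}^2=\E e^{-2t_jU_{rr}}\le\big(\E e^{-2tU_{rr}}\big)^{t_j/t}.
\]
Multiplying over $j$ completes the proof.
\end{proof}

\begin{applem}\label{lem:cont}
Let $\rho$ be of negative type, $\Delta\le e^{-L}$ and $\omega\in\R^N$.
\begin{enumerate}
\item[$(a)$] Under (A$_\beta$) with $\beta>1$, if $\|\omega\|_1\le c_\beta L^{1-1/\beta}$, then $\|\Psi(i\omega)\|\le C_\beta e^{-cL}$.
\item[$(b)$] Under (A$_*$), if $\|\omega\|_1\le(\log L)/(32\pi)$, then $\|\Psi(i\omega)\|\le CL^{-1/8}$.
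\end{enumerate}
\end{applem}

\begin{proof}
We use two forms of the two-constants theorem \citep[see][Section 4.3]{Ran95}. Let $g$ be continuous on a closed region $D$ and holomorphic inside. Suppose $|g|\le B$ on $D$, and $|g|\le Be^{-K}$ on $D\cap[0,\infty)$, where $K\ge0$.
\begin{enumerate}
\item[(i)] If $D=\{|\zeta|\le2\}$, then $|g(\pm i)|\le Be^{-pK}$. Here the absolute constant $p>0$ is the harmonic measure of the slit $[0,2]$ seen from $i$.
\item[(ii)] If $D=\{0\le{\rm Re}\,\zeta\le1/4\}$, then $|g(x+iy)|\le B\exp\{-K\sin(4\pi x)e^{-4\pi|y|}\}$. This is the maximum principle on each half-strip, since $\sin(4\pi x)e^{-4\pi|y|}$ is harmonic there.
\end{enumerate}
Both extend to $L^2$-valued functions by applying linear functionals.

Let $\X_r\sim F_r$ be independent of the $\Y_j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:growth}
\|\Psi(z)\|^2\le4\max_r\E\exp\Big\{-2\sum_j({\rm Re}\,z_j)\,u(\X_r,\Y_j)\Big\},
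\end{equation}
and each $u(\X_r,\Y_j)$ is distributed as one of the $U_{rs}$. In the regions used below, the right side is bounded. So every linear functional of $\Psi$ is an absolutely convergent Laplace transform there, continuous and holomorphic in the interior. We write $\omega^+$ and $\omega^-$ for the coordinatewise positive and negative parts of $\omega$.

$(a)$ Since $t|v|\le|v|^\beta+t^{\beta'}$, we have $\E e^{t|U_{rs}|}\le2\exp(t^{\beta'})$ for $t\ge0$. By \eqref{eq:growth} and convexity,
\[
\|\Psi(z)\|\le C_\beta\exp(C_\beta\|z\|_1^{\beta'})\quad\text{for all }z\in\mathbb C^N.
\]
By Lemma \ref{lem:star} and \eqref{eq:Lambda}, the same bound holds with an extra factor $e^{-L/4}$ when $z\in[0,\infty)^N$. Put $g(\zeta_1,\zeta_2)=\Psi(\zeta_1\omega^++\zeta_2\omega^-)$ and $B=C_\beta\exp\{C_\beta(2\|\omega\|_1)^{\beta'}\}$. Applying (i) in $\zeta_1$ gives $\|g(i,\zeta_2)\|\le Be^{-pL/4}$ for $\zeta_2\in[0,2]$. Applying it next in $\zeta_2$ gives
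\[
\|\Psi(i\omega)\|=\|g(i,-i)\|\le Be^{-p^2L/4}.
\]
If $c_\beta$ is small enough, then $B\le C_\beta e^{p^2L/8}$, and the claim follows.

$(b)$ Write $\omega=T\theta$ with $\|\theta\|_1=1$, and put $g(\zeta_1,\zeta_2)=\Psi(\zeta_1\theta^++\zeta_2\theta^-)$. For $0\le t\le1/4$, we have $\E e^{-2tU_{rs}}\le\sqrt2$, and \eqref{eq:Lambda} gives $\Lambda(t)\le5e^{-L/2}$. So $\|g\|\le3$ when both arguments lie in the strip of (ii), by \eqref{eq:growth} and convexity. By Lemma \ref{lem:star}, $\|g\|\le3e^{-L/4}$ when both are also real.

Take $x=L^{-1/8}/8$. Then $\sin(4\pi x)e^{-4\pi T}\ge L^{-1/4}$, and two applications of (ii) give
\[
\|g(x+iT,x-iT)\|\le3\exp(-\sqrt L/4).
\]
It remains to remove the real part $x$. The convex combination $V_r=\sum_j|\theta_j|\,u(\X_r,\Y_j)$ satisfies $\E V_r^2\le2$ and $\E e^{-V_r}\le2$. Also, $|e^{-xv}-1|^2\le Cx^2(v^2+e^{-v})$ for all real $v$. Hence
\[
\|\Psi(i\omega)-g(x+iT,x-iT)\|\le\sum_{r=1}^2\big(\E|e^{-xV_r}-1|^2\big)^{1/2}\le Cx.
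\]
Adding the last two bounds proves $(b)$.
\end{proof}

\begin{applem}\label{lem:smooth}
Let $P$ and $P'$ be probability measures on $\R^M$ whose coordinates have second moments at most $K$. If their characteristic functions differ by at most $\eta$ on $\{\|\omega\|_1\le T\}$, where $T\ge1$, then $W(P,P')\le C_{M,K}(T^{-1}+T^{2M+1}\eta)$.
\end{applem}

\begin{proof}
Fix a random vector $\xi$ with finite second moment whose characteristic function vanishes outside the unit $\ell_1$ ball. Adding $\xi/T$ moves each law by at most $C_M/T$ in $W$. By Fourier inversion, the resulting densities $f$ and $f'$ satisfy $|f-f'|\le C_MT^M\eta$. Let $h$ be $1$-Lipschitz with $h(0)=0$. The integral of $h(f-f')$ over $\{\|v\|_\infty\le T\}$ is at most $C_MT^{2M+1}\eta$. The remaining part is at most $T^{-1}\int\|v\|_\infty^2(f+f')\le C_{M,K}/T$. Kantorovich duality completes the proof.
\end{proof}

The next lemma supplies the examples for Theorems \ref{thm:main} and \ref{thm:noise}. In these examples, the norm of an observation oscillates rapidly, with a phase set by the cluster it belongs to. One distance involves a sum of two norms, and the oscillation cancels. Two distances with a common endpoint reveal a difference of two norms, and it does not cancel.

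\begin{applem}\label{lem:example}
Fix $\beta>0$. There are positive constants $\sigma,t_0,T_0,c,C$, depending only on $\beta$, with the following property. Let $n\ge3$, $1\le\tau<n$ and $\eta>0$, and let $T\ge T_0$ be a multiple of $2\pi(n-2)$. For the $\ell_1$ distance, and also for the squared $\ell_2$ distance, there exist $d,m,F_1,F_2$ satisfying (A$_\beta$) with scale $\sigma$ such that
\[
\Delta\le e_\beta(T)+\eta,\qquad
e_\beta(T)=\begin{cases}C\exp(-cT^{\beta'})&\text{if }\beta>1,\\ C\exp(-e^{cT})&\text{if }\beta=1,\\0&\text{if }\beta<1,\end{cases}
\]
and $|\int\chi\,dP_0-\int\chi\,dP_\tau|\ge c$, where
\[
\chi(\mathbf u)=\exp\Big[i\sigma\Big\{t_0u_{1n}+\frac T{n-2}\sum_{j=2}^{n-1}(u_{1j}-u_{jn})\Big\}\Big].
\]
\end{applem}

\begin{proof}
All constants in this proof may depend on $\beta$. We write $\widehat w(t)=\int e^{ita}w(a)\,da$.

{\it A weight.} There is a nonzero function $\phi$ on $\R$ with $|\phi(a)|\le Ce^{-c|a|^\beta}$ such that $|\widehat\phi(t)|\le Ce^{-c|t|^{\beta'}}$ if $\beta>1$, and $\widehat\phi$ has compact support if $\beta<1$. This is the nontriviality of the spaces $S^{1/\beta'}_{1/\beta}$ and $S^0_{1/\beta}$ of \citet[Chapter IV, Section 8]{GS68}. For $\beta=1$, take $\widehat\phi(t)=\exp(-\cosh t)$; shifting the contour to ${\rm Im}\,t=\pm1$ gives $|\phi(a)|\le Ce^{-|a|}$. Let $w$ be the probability density proportional to $|\phi|^2$. Since $\widehat w$ is a convolution, for $T\ge T_0$ we have
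\[
\int_{|t|\ge T}|\widehat w|\le C\int_{|t|\ge T/2}|\widehat\phi|\le e_\beta(T).
\]
Fix $t_0\in(0,1)$ with $\widehat w(t_0)\ne0$.

{\it An ideal model.} On $\R\times\{1,2,3\}$, consider the two probability densities
\[
\tfrac13\,w(a)\{1\pm\cos(Ta+2\pi b/3)\},
\]
with the plus sign for $F_1$ and the minus sign for $F_2$. Under both, $a$ has density $w$. To a pair of points, attach the value $v=a+a'+\I\{b\ne b'\}$. We have $\sum_b\cos(Ta+2\pi b/3)=0$ and
\[
\sum_b\cos(Ta+2\pi b/3)\cos(Ta'+2\pi b/3)=\tfrac32\cos\{T(a-a')\}.
\]
Let $g(a,a',\I\{b\ne b'\})$ be bounded. By these two identities, its expectation is the same under $F_1\times F_1$ and $F_2\times F_2$. This common value minus its expectation under $F_1\times F_2$ equals
\begin{equation}\label{eq:diff}
\tfrac13\,\E\big[\cos\{T(a-a')\}\,\{g(a,a',0)-g(a,a',1)\}\big],
\end{equation}
where $a$ and $a'$ are independent with density $w$.

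For $g=\I\{v\le x\}$, \eqref{eq:diff} is $\frac13\E[\cos\{T(a-a')\};\,x-1<a+a'\le x]$. The complex measure $\E[e^{iT(a-a')};\,a+a'\in\cdot\,]$ has Fourier transform $\widehat w(t+T)\widehat w(t-T)$. Its density is therefore bounded by $\int_{|t|\ge T}|\widehat w|$. Hence $\Delta\le e_\beta(T)$ in the ideal model.

Now put $u=v/\sigma$. As $T/(n-2)$ is a multiple of $2\pi$,
\[
\chi=\exp\big[iT(a_1-a_n)+it_0(a_1+a_n+\I\{b_1\ne b_n\})\big].
\]
By \eqref{eq:diff}, its expectations without and with the change differ by
\[
\tfrac16(1-e^{it_0})\big\{\widehat w(t_0)^2+\widehat w(t_0+2T)\,\widehat w(t_0-2T)\big\}.
\]
This has modulus at least $2c$ if $T_0$ is large and $c$ is small.

{\it Realisation in $\R^d$.} Let $a_M$ be $a$ clipped to $[-M,M]$. Let $J$ be uniform on $\{1,\ldots,K\}$ and independent of $(a,b)$. Take the observation to be
\[
\big((M+a_M)\,\mathbf e_J,\ \tfrac12\mathbf e_b\big)\in\R^K\times\R^3,
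\]
where the $\mathbf e_j$ are standard basis vectors, and put $m=2M$. For the squared $\ell_2$ distance, take the square roots of these coordinates. If $J\ne J'$, then $\rho-m=a_M+a'_M+\I\{b\ne b'\}$. In all cases, $|\rho-m|\le2M+1$.

Choose $\sigma$ with $\E\exp\{(|a|+|a'|+1)^\beta/\sigma^\beta\}\le3/2$. Then (A$_\beta$) holds as soon as $K\ge2\exp\{(2M+1)^\beta/\sigma^\beta\}$. The matrix $\U$ agrees with the ideal one except with probability at most $n\P(|a|>M)+n^2/K$. Taking first $M$ and then $K$ large proves the lemma.
\end{proof}

\subsection{Appendix B: Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:method}}]
First consider independent observations with arbitrary laws, and $t\in\mathcal A_n$. Averaging over matchings expresses $\widehat H^t_{rs}$ as an average of empirical distribution functions, each based on at least $\delta n/4$ independent distances. Symmetrisation and Doob's inequality then give $\E\sup_v|\widehat H^t_{rs}-\E\widehat H^t_{rs}|\le C/\sqrt{\delta n}$. This supremum has bounded differences whose squares sum to at most $4/(\delta n)$. Let $f(t)$ be $S_n(t)$ with each $\widehat H^t_{rs}$ replaced by its expectation. McDiarmid's inequality and a union bound give
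\begin{equation}\label{eq:conc}
\P\Big\{\max_{t\in\mathcal A_n}\big|\sqrt{S_n(t)}-\sqrt{f(t)}\big|>x\Big\}\le Cn\,e^{-c\delta nx^2}.
\end{equation}

The shape of $f$ is found as in \cite{GBG25}. Let $t\le\tau$, and put $p=(n-\tau)/(n-t)$, $q=(n-\tau-1)/(n-t-1)$ and $h_r=H_{12}(v)-H_{rr}(v)$. The two expected differences are $ph_1$ and $p\{qh_2-(1-q)h_1\}$. Here $p(2-q)\le1$, since it is the probability that a random pair from the second set contains an observation from $F_2$. By convexity, the sum of the two squares is at most
\[
p^2\{(2-q)h_1^2+qh_2^2\}\le p\,(h_1^2+h_2^2).
\]
Thus $f(t)\le(t/\tau)f(\tau)$. The case $t\ge\tau$ is symmetric, so $f(t)\le(1-|t-\tau|/n)f(\tau)$ on $\mathcal A_n$. Also, $f(\tau)\ge\delta\Delta^2/2$. We may assume $\Delta>0$. Take $x=\eta\sqrt{f(\tau)}/5$. Outside the event in \eqref{eq:conc}, we have $|\widehat T_n-\tau|\le\eta n$ and $\widehat S_n>x^2$.

A randomly permuted sample has the law of an i.i.d.\ sample from $(\tau/n)F_1+(1-\tau/n)F_2$, conditioned on exactly $\tau$ draws coming from $F_1$. The conditioning event has probability at least $1/(n+1)$, and $f\equiv0$ for an i.i.d.\ sample. By \eqref{eq:conc}, the permuted statistic exceeds $x^2$ with probability at most $Cn^2e^{-c\delta nx^2}$. By Markov's inequality, the proportion of permutations for which this happens is at most $\alpha$, except with probability $C\alpha^{-1}n^2e^{-c\delta nx^2}$. The theorem follows.
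\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
$(a)$ The entries of $\U$ have second moments at most $C_\beta$, so $W(P_\tau,P_0)\le C_{n,\beta}$ in all cases. This settles $\beta<1$.

For $\beta\ge1$, pass from $P_0$ to $P_\tau$ by changing the law of one observation at a time. Consider the characteristic function of $\U$ at $(\omega_{ij})$. When the $i$-th observation is changed, condition on the other $N=n-1$ observations. The factors that do not involve $i$ have modulus one. So the characteristic function changes by at most $\E|\Psi(i\omega)|\le\|\Psi(i\omega)\|$, where $\omega$ lists the frequencies attached to that observation.

By Lemma \ref{lem:cont}, the characteristic functions of $P_0$ and $P_\tau$ differ by at most $\eta$ on the $\ell_1$ ball of radius $T=c_\beta/r_\beta(L)$. Here $\eta=nC_\beta e^{-cL}$ if $\beta>1$, and $\eta=nCL^{-1/8}$ under (A$_*$). In both cases, $\eta$ decays faster than any power of $T$. If $T\ge1$, Lemma \ref{lem:smooth} with $M=\binom n2$ gives $W(P_\tau,P_0)\le C_{n,\beta}/T$. If $T<1$, the trivial bound suffices.

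$(b)$ Apply Lemma \ref{lem:example} with $\eta=e^{-L}/2$ and the smallest admissible $T$ such that $e_\beta(T)\le e^{-L}/2$. Then $\Delta\le e^{-L}$ and $T\le C_{n,\beta}/r_\beta(L)$. The function $\chi$ has Lipschitz constant at most $\sigma(t_0+2T)$ for the maximum norm. Hence $W(P_\tau,P_0)\ge c_\beta/T\ge c_{n,\beta}\,r_\beta(L)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:noise}}]
$(a)$ Again change one observation at a time, and call the others $\Y_1,\ldots,\Y_N$. Let $f$ be the random signed density obtained by taking the image of $\nu$ under $\x\mapsto(u(\x,\Y_j))_{j\le N}$ and convolving it with $\mathcal N(0,\varepsilon^2I_N)$. One step costs at most $\E\|f\|_1$ in total variation.

The Fourier transform of $f$ has modulus $|\Psi(i\omega)|e^{-\varepsilon^2\|\omega\|_2^2/2}$. By Lemma \ref{lem:cont}$(a)$, $\|\Psi(i\omega)\|\le Ce^{-cL}$ when $\|\omega\|_1\le c\sqrt L$. Otherwise, $\|\Psi(i\omega)\|\le2$ and $\|\omega\|_2^2\ge c^2L/N$. So, for all $\omega$ and an absolute constant $c_0>0$,
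\[
\|\Psi(i\omega)\|^2e^{-\varepsilon^2\|\omega\|_2^2/2}\le Ce^{-4c_0\varepsilon^2L/n}.
\]
By Plancherel's identity, $\E\|f\|_2^2\le C\varepsilon^{-N}e^{-4c_0\varepsilon^2L/n}$. Use the Cauchy--Schwarz inequality on the cube $[-\sqrt L,\sqrt L]^N$. Outside it, use (A$_2$) and the Gaussian tail bound. This gives
\[
\E\|f\|_1\le C\big(2\sqrt L/\varepsilon\big)^{N/2}e^{-2c_0\varepsilon^2L/n}+8Ne^{-L/8}.
\]
Maximising over $L$ shows that $L^{N/4}e^{-c_0\varepsilon^2L/n}\le(Cn/\varepsilon)^{N/2}$. Summing over at most $n$ steps proves $(a)$.

$(b)$ Take the example used in Theorem \ref{thm:main}$(b)$ with $\beta=2$. For $L\ge C_n$, it has $T\le C\sqrt L$. The noise multiplies both expectations of $\chi$ by
\[
\exp\big[-\varepsilon^2\sigma^2\{t_0^2/2+T^2/(n-2)\}\big]\ge c\exp(-C\varepsilon^2L/n).
\]
Since $|\chi|=1$, the total variation distance is at least half the modulus of the difference between these expectations.
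\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:order}}]
Neither $\Delta$ nor the ordering changes if we take $\rho(\x,\y)=\|\x-\y\|_2^2$. We use the inequality of \cite{CW01}: if $g$ is a nonzero polynomial of degree at most two in a random vector with a log-concave density, then
\begin{equation}\label{eq:CW}
\P\{|g|\le\eta\,(\E g^2)^{1/2}\}\le C\sqrt\eta\quad\text{for all }\eta>0.
\end{equation}

Let $m-\ell$ and $m$ be the first and third quartiles of $H_{12}$. Since $\Delta\le e^{-3}<0.05$, each $H_{rs}$ satisfies $0.2\le H_{rs}(m-\ell)\le0.3$ and $0.7\le H_{rs}(m)\le0.8$. The set $\{(\mathbf z,v):\|\mathbf z\|_2^2\le v\}$ is convex, so $H_{rs}$ is log-concave by Pr\'ekopa's theorem. It follows that
\[
H_{rs}(m-x\ell)\le(3/7)^x\quad\text{for }x\ge1.
\]
\cite{PV19} obtain lower deviation bounds by this type of argument. Also, $\P(|\rho-m|\le\ell)\ge0.4$ for each of the three distances, so \eqref{eq:CW} gives $\E(\rho-m)^2\le C\ell^2$. Hence (A$_*$) holds with $\sigma=C\ell$, and Theorem \ref{thm:main} gives $W(P_\tau,P_0)\le C_n/\log L$.

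Next we rule out near ties under $P_0$. The quartile bounds give $\Var(U_{11})\ge c$. The difference of two distinct entries of $\U$ has second moment at least $\Var(U_{11})$. This follows from independence if the two pairs are disjoint, and from the Efron--Stein inequality if they share an index. By \eqref{eq:CW}, the probability that some two entries are within $2\eta$ of each other is at most $C_n\sqrt\eta$. Under an optimal coupling, the two orderings therefore differ with probability at most $C_n\sqrt\eta+W(P_\tau,P_0)/\eta$. Take $\eta=(\log L)^{-2/3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:moments}}]
By scaling, assume $\sigma=1$. Put $a(\x)=\|\Phi(\x)\|^2-m/2$ and $\kappa(\x,\y)=\langle\Phi(\x),\Phi(\y)\rangle$. Then
\begin{equation}\label{eq:split}
u(\x,\y)=a(\x)+a(\y)-2\kappa(\x,\y).
\end{equation}
Since $\Phi$ is centred, $a(\x)=\E\,u(\x,\X)-\E U_{11}/2$. By (A$_1$) and Jensen's inequality, $\int e^{|a|}\,dF_r\le3$ for $r=1,2$. By \eqref{eq:split}, $\iint\kappa^{2k}\,dF_r\,dF_s\le C_k$.

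For $|z|\le1/4$, define the holomorphic function $M_k(z)=\int e^{-za}\,\Phi^{\otimes k}\,d\nu$. We have to bound $M_k(0)$. By the Cauchy--Schwarz inequality,
\[
\|M_k(z)\|^2=\iint e^{-za(\x)-\bar za(\y)}\kappa(\x,\y)^k\,\nu(d\x)\,\nu(d\y)\le C_k.
\]
In particular, we may assume $L\ge8$. For $0\le t\le1/4$, expanding $e^{2t\kappa}$ gives
\[
\Lambda(t)=\sum_{j\ge0}\frac{(2t)^j}{j!}\|M_j(t)\|^2.
\]
The interchange of sum and integral is valid because $2|\kappa(\x,\y)|-a(\x)-a(\y)\le m$. Splitting the integral in \eqref{eq:R} at $v=-L$ shows that $\Lambda(t)\le Ce^{-L}$ for $t\le1/L$. Hence
\begin{equation}\label{eq:Mk}
\|M_k(t)\|\le C_k\,t^{-k/2}e^{-L/2}\quad\text{for }0<t\le1/L.
\end{equation}

We now extrapolate to $t=0$. Fix a real unit vector $h$, and let $g$ be the Taylor polynomial of degree $J=\lceil L\rceil$ of $\langle M_k(z),h\rangle$ at zero. By Cauchy's estimates, the remainder on $[0,1/L]$ is at most $C_k2^{-J}\le C_ke^{-L/2}$. Put $\eta=1/(4J^2L)$. By \eqref{eq:Mk}, we have $|g|\le B:=C_kL^{3k/2}e^{-L/2}$ on $[\eta,1/L]$. Let $G$ be the maximum of $|g|$ on $[0,1/L]$. Markov's inequality for polynomials gives $|g'|\le2J^2LG$ on this interval. Therefore $G\le B+2\eta J^2LG=B+G/2$. So $|\langle M_k(0),h\rangle|=|g(0)|\le2B$, as required.
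\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:blocks}}]
$(a)$ We may assume $\Delta\le e^{-3}$. Each of the three distances is a sum of independent terms, one for each block $S$, with values in $[0,|S|]$. By Hoeffding's inequality, it exceeds its mean by more than $x$ with probability at most $e^{-2x^2/(kd)}$, and the same holds for the lower tail. Since $\Delta\le e^{-3}$, the two within-sample means are then within $2\sqrt{kd}$ of the between-sample mean. So (A$_1$) holds with $\sigma=C\sqrt{kd}$.

Write $e^{-|x-y|}=\langle\phi(x),\phi(y)\rangle$, where $\|\phi(x)\|=1$, and put $\mu_q=\E\phi(X^{(q)})$. Then $\rho_{\exp}$ corresponds to the centred map $\Phi(\x)=2^{-1/2}\bigoplus_q\{\phi(x^{(q)})-\mu_q\}$. Expand each $\phi$ as $(\phi-\mu_q)+\mu_q$ and use $\|\mu_q\|\le1$. This gives
\[
\mathcal E_S=\Big\|\int\bigotimes_{q\in S}\phi(x^{(q)})\,d\nu\Big\|^2\le2^k\sum_{\emptyset\ne A\subseteq S}\Big\|\int\bigotimes_{q\in A}\{\phi(x^{(q)})-\mu_q\}\,d\nu\Big\|^2.
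\]
The blocks are disjoint, so each set $A$ occurs for at most one $S$. The integrals for distinct sets of size $j$ are orthogonal components of $2^{j/2}\int\Phi^{\otimes j}\,d\nu$. By Theorem \ref{thm:moments},
\[
\gamma d\le\sum_S\mathcal E_S\le C_k\,d^{k/2}L^{3k}e^{-L}
\]
for every admissible $L$. Thus $\Delta>0$, and we can take $L=\log(1/\Delta)$. For $k=2$, the inequality forces $L\le C_\gamma$. For $k\ge3$, it forces $L\le C_{k,\gamma}\log d$. Substituting this into the factor $L^{3k}$ gives the stated bound.

$(b)$ We use a second moment argument of the kind employed for statistical queries \citep{FGRVX17}. We may assume that $d$ is large. Let $F_1$ be uniform on $\{-1,1\}^d$, and put $b=d/k$. For a partition $\pi$ into $b$ blocks of size $k$, let $F_2^\pi$ have density
\[
g_\pi(\x)=\prod_{S\in\pi}\Big(1+\frac12\prod_{q\in S}x^{(q)}\Big)
\]
with respect to $F_1$. On $\{-1,1\}$, we have $e^{-|x-y|}=\frac12(1+e^{-2})+\frac12(1-e^{-2})xy$. So $\mathcal E_S=k\gamma_k$ for each block, and $(F_1,F_2^\pi)\in\mathcal P_{k,\gamma}$.

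All inner products below are taken under the uniform measure. The sets that are unions of blocks of both $\pi$ and $\pi'$ form an algebra $\mathcal B$. If its atoms have sizes $kj_1,kj_2,\ldots$, then $\langle g_\pi,g_{\pi'}\rangle=\prod_l(1+4^{-j_l})\ge1$. Hence
\[
\langle g_\pi,g_{\pi'}\rangle^2\le\prod_l\{1+(3/4)^{j_l}\}=\sum_{A\in\mathcal B}(3/4)^{|A|/k}.
\]
A given set of size $kj$ is a union of blocks of a uniformly random $\pi'$ with probability $\binom bj/\binom{kb}{kj}\le\binom bj^{1-k}$. So, for every $\pi$,
\[
\E_{\pi'}\big\{\langle g_\pi,g_{\pi'}\rangle^2-1\big\}\le\sum_{j=1}^b(3/4)^j\binom bj^{2-k}\le3b^{2-k}+(3/4)^b=:\lambda\le C_kd^{2-k}.
\]
Let $h_\pi(\x,\y)$ be either $g_\pi(\x)g_\pi(\y)-1$ or $g_\pi(\y)-1$. In both cases, the Gram matrix of the family $(h_\pi)$ has nonnegative entries and row averages at most $\lambda$. Bounding its largest eigenvalue by its largest row sum, we get
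\begin{equation}\label{eq:bessel}
\E_\pi\langle h_\pi,f\rangle^2\le\lambda\|f\|^2\quad\text{for every }f.
\end{equation}

List the $4^d$ pairs $(\x,\y)$ in increasing order of $\rho$, breaking ties arbitrarily. Every set $\{\rho\le v\}$ is an initial segment of this list. Put $J=\lceil k\log_2d\rceil\le2d$. For $1\le l\le J$, cut the list into $2^l$ consecutive intervals of equal length. Summing \eqref{eq:bessel} over their indicators gives $\E_\pi\max_I|\langle h_\pi,\I_I\rangle|\le\sqrt\lambda$ at each level $l$.

A proper initial segment that ends at a cut point of level $J$ is a disjoint union of at most one interval from each level, and the whole list contributes zero. Since distribution functions are monotone, passing to an arbitrary initial segment adds at most $2^{-J}$. Therefore
\[
\E_\pi\sup_v|H_{12}(v)-H_{11}(v)|+\E_\pi\sup_v|H_{22}(v)-H_{11}(v)|\le2\big(J\sqrt\lambda+2^{-J}\big)\le C_k\,d^{1-k/2}\log d.
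\]
The left side is at least $\E_\pi\Delta_\rho(F_1,F_2^\pi)$. So some partition $\pi$ satisfies the claimed bound.
\end{proof}

\end{document}
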